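# Sharp limits of borrowing strength in multi-prompt evaluation of LLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-prompt evaluation estimates the distribution of an LLM's accuracy over $I$ prompt templates from $B$ evaluations spread evenly over the templates and $J$ examples. When each template receives few evaluations, one hopes to borrow strength through shared examples. We determine how much can be borrowed under the two-way balanced design of PromptEval and the Rasch model without covariates. Abilities and difficulties are drawn from two unknown bounded laws, each with a density component bounded below on an interval. Suppose that $k=B/I$ and $r=B/J$ are at most $B^{1/10}$. If both exceed 1 and one exceeds 2, by a fixed margin, the minimax Wasserstein-1 error has order

$$\frac{1+\log\log B/\log(kr)}{\sqrt{(k+\log B)\log B}}.$$

If both are at most 2, no estimator is consistent. If examples are not reused ($r\le1\le k$), the order is $1/k+1/\sqrt{k\log B}$, as for unrelated coins. For fixed $k$ and $r$ above the threshold, sharing examples therefore replaces a constant error by $\log\log B/\log B$. Once $k\ge\log B$, it gains at most a constant factor.

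## 1 Introduction

The measured accuracy of a large language model (LLM) can change considerably with the prompt template (Sclar et al., 2024; Mizrahi et al., 2024). Maia Polo et al. (2024) therefore proposed reporting the distribution of accuracy over a pool of templates. Their method, PromptEval, spreads a small budget evenly over templates and examples and fits an item response model. In their experiments, the cost of two to four single-prompt evaluations is often enough.

Their consistency theorem assumes that the fitted parameters converge. Without covariates, this fails when each template is evaluated a bounded number of times. There is also a basic obstacle: if each template is treated as a coin tossed $k$ times, the data determine only $k$ moments of the accuracy distribution (Tian et al., 2017). Further information must come from templates that share examples. But the difficulties of those examples are unknown, and each example is also seen only a few times. Can the distribution still be recovered, and how accurately?

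We answer both questions for the Rasch model with two unknown latent laws, each bounded and with a density component (Condition 1), in the sparse regime $k,r\le B^{1/10}$. Our main contributions are:

- We find the minimax error up to constants, including its dependence on both degrees, except in arbitrarily narrow windows just above the consistency thresholds (§4).
- We give an estimator that matches moments indexed by trees of evaluations (§3). It attains the minimax rate above the thresholds when $k<\log B$, although it estimates no individual ability or difficulty.
- We prove that the factor $\log\log B/\log(kr)$ is necessary. The proof compares the likelihoods of the entire dependent data set by shifting many contours of integration at once (Appendix B.3).

### 1.1 Related work

**Multi-prompt evaluation.** The target, the loss and the design are those of Maia Polo et al. (2024). Tironi et al. (2026) fit Beta mixtures to per-prompt counts and report lower errors than the covariate-free Rasch plug-in. They list the neglect of shared example difficulty as a limitation. Our theorem measures what this shared structure is worth in the worst case.

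**Populations of coins.** Tian et al. (2017) and Vinayak et al. (2019) obtained the rates $1/k$ and $1/\sqrt{k\log I}$ for $I$ independent coins. Part (b) of our theorem transfers their results to our class and is included for comparison. Lee and Kennedy (2026) treat smooth mixing densities. Liu (2027) shows that a free choice of unequal replication counts gives the rate $B^{-1/3}$. In these works, different units share no latent variable.

**Item response theory and latent variables on graphs.** A fixed Rasch test does not identify the ability law (Cressie and Holland, 1983). Sparse Rasch theory (Yang and Ma, 2024; Peng et al., 2025) estimates individual parameters, which requires a growing number of responses per estimated parameter. Jiang (2013) treats parametric crossed random effects, and Bonhomme et al. (2019) treat discrete types. The closest earlier work is by Diel et al. (2017), who study a single latent law on a bounded-degree round-robin graph. They bound an excess likelihood risk, but do not convert it into a distance between laws.

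**Techniques.** Subgraph moments were used by Bickel et al. (2011), and identification from three conditionally independent views is a theme of Allman et al. (2009). Our sign-change arguments draw on total positivity (Karlin, 1968) and iterated Cauchy transforms (Nikishin and Sorokin, 1991). The lower bound adapts the complex shifts of McBryan and Spencer (1977), the charge expansion of Fröhlich and Spencer (1981), and the polymer induction of Dobrushin (1996).

## 2 Problem statement

There are $I$ prompt templates and $J$ examples. The score $Y_{ij}\in\{0,1\}$ records whether the LLM answers example $j$ correctly under prompt $i$. The target is the *performance distribution* $F$, the empirical law of

$$S_i=\frac1J\sum_{j=1}^JY_{ij},\qquad i=1,\dots,I.$$

We observe $Y_{\mathcal E}=(Y_{ij})_{(i,j)\in\mathcal E}$ for a set $\mathcal E$ of $B$ pairs, which we view as a bipartite graph. Its average degrees are

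$$k=B/I,\qquad r=B/J.$$

Thus $k$ is the number of evaluations per prompt, and $r$ is the budget in units of one single-prompt evaluation. The loss is the Wasserstein distance $W_1(\hat F,F)$, which equals the integrated absolute error of the quantile function.

## 3 Performance distribution estimation

### 3.1 The correctness model

Abilities $\theta_i\sim\mu$ and difficulties $\beta_j\sim\nu$ are all independent. Given these variables, the scores are independent, with

$$\Pr(Y_{ij}=1\mid\theta,\beta)=\sigma(\theta_i-\beta_j),\qquad\sigma(z)=(1+e^{-z})^{-1}.\tag{1}$$

Both $\mu$ and $\nu$ are unknown. Put $S(\theta)=\int\sigma(\theta-\beta)\,d\nu(\beta)$, and let $\Pi$ be the law of $S(\theta)$ under $\mu$. Given $\theta_i$, the scores of prompt $i$ are i.i.d. with mean $S(\theta_i)$. The variance bounds for $S_i$ and for an empirical distribution function give

$$\mathbb EW_1(F,\Pi)\le\tfrac12\big(I^{-1/2}+J^{-1/2}\big).\tag{2}$$

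This is negligible at all the rates below, so estimating $F$ and estimating $\Pi$ are equivalent.

### 3.2 Estimation using the correctness model

Let $T$ be a tree with $|T|$ edges whose vertices are alternately prompts and examples. Its *moment* is

$$t_{\mu,\nu}(T)=\mathbb E\prod_{(i,j)\in T}\sigma(\theta_i-\beta_j).$$

Put $b=\max\{2,\lfloor\max(k,r)\rfloor-1\}$. When $k\ge r$, call $T$ *admissible* if its prompts have degree at most $b+1$ and its examples have degree at most 2. When $k<r$, exchange the two roles. For arrays indexed by admissible trees, set

$$\delta(t,\tilde t)=\sum_T8^{-|T|}\,|t(T)-\tilde t(T)|.$$

There are at most $2\cdot4^m$ such trees with $m$ edges, so the sum converges for bounded arrays.

> **Algorithm 1: Tree moment matching**
>
> 1. For each admissible $T$, choose from $\mathcal E$ alone a largest family of vertex-disjoint copies of $T$.
> 2. Let $\hat t(T)$ be the fraction of these copies on which all scores equal 1, or zero if there is no copy.
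> 3. Minimize $\delta(\hat t,t_{\mu,\nu})$ over the class $\mathcal M$ of Condition 1, and return the corresponding law $\hat\Pi$.

The class is weakly compact and the criterion is continuous, so a measurable minimizer exists.

When $k\ge\log B$ or $r\le1$, we instead use *count matching*. Count each prompt's successes in its first $\lfloor k\rfloor$ evaluations. Return a law on $[0,1]$ whose binomial mixture is closest in $\ell_1$ to the empirical law of these counts.

**Sampling $\mathcal E$.** The design is drawn independently of the latent variables and scores.

> **Algorithm 2: Two-way balanced sampling** (Maia Polo et al., 2024)
>
> Repeat $B$ times. Draw a prompt uniformly from the least used prompts. Among examples not yet paired with it, draw uniformly from the least used ones. Add this pair to $\mathcal E$.

## 4 Theoretical guarantees

Some variation in difficulty is needed, since identical examples reduce the model to independent coins. We require variation on both sides, but no smoothness, and we allow atoms.

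**Condition 1.** The scores follow (1) with $(\mu,\nu)\in\mathcal M=\mathcal M(M,\kappa)$. This means that each law is supported in $[-M,M]$ and dominates $\kappa$ times Lebesgue measure on some interval of length $\kappa$.

The second condition describes the low-budget regime.

**Condition 2.** The design is drawn by Algorithm 2, and $\max(k,r)\le B^{1/10}$.

Write $\mathcal R=\inf_{\hat F}\sup_{\mathcal M}\mathbb EW_1(\hat F,F)$, where $\hat F$ may be any function of $(\mathcal E,Y_{\mathcal E})$. The main result is proved in Appendix B.

**Theorem 1.** *For every $M>0$ there is $\kappa_0>0$ such that the following holds for $0<\kappa\le\kappa_0$ and $0<\eta\le1$. Under Conditions 1 and 2, for all sufficiently large $B$:*

*(a) If $k\le1$ or $\max(k,r)\le2$, then $\mathcal R\asymp1$.*

*(b) If $r\le1\le k$, then*

$$\mathcal R\asymp\frac1k+\frac1{\sqrt{k\log B}}.$$

*(c) If $\min(k,r)\ge1+\eta$ and $\max(k,r)\ge2+\eta$, then*

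$$\mathcal R\asymp\frac{1+\log\log B/\log(kr)}{\sqrt{(k+\log B)\log B}}.$$

*The implied constants and the required size of $B$ depend only on $M,\kappa,\eta$.*

The rate in (c) has the following explanation when $k<\log B$. Resolution $1/n$ calls for test functions with about $n$ sign changes. Multiplying $b$ branches at a vertex multiplies the number of available sign changes by $b$. Passing a function across an edge costs a constant factor per sign change. After about $1+\log n/\log b$ generations, the signal has size

$$\exp\{-Cn(1+\log n/\log b)\},$$

and it must exceed a negative power of $B$. The lower bound shows that a loss at every generation is unavoidable.

## 5 Consequences for evaluation strategies

The following statements hold under the conditions of Theorem 1.

**The smallest sufficient budget.** If $I=J$, the budget of two single-prompt evaluations admits no consistent estimator. Any fixed larger multiple does, with optimal error of order $\log\log B/\log B$.

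**The value of reusing examples.** Fix $k>2$. The error stays bounded away from zero when $r\le1$, but tends to zero when $r\ge1+\eta$. Reusing an arbitrarily small fixed fraction of the examples is enough. When $k\ge\log B$, the rates in (b) and (c) coincide, and per-prompt counts are already rate-optimal.

**The value of calibrating examples.** Our lower bounds for (b) and (c) compare models with the same $\nu$, so revealing the difficulty law does not improve the minimax order. In case (c), if $kr$ exceeds a fixed positive power of $\log B$, even revealing every $\beta_j$ does not improve it (Lemma 7).

## 6 Conclusion

In the sparse Rasch model studied here, shared examples make the performance distribution recoverable even when no individual performance is. Theorem 1 gives the budget at which this begins, the resulting error, and the point beyond which sharing stops helping. At bounded degrees the optimal error decays only logarithmically. Faster uniform guarantees therefore require more structure, such as informative covariates, or a different design.

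## A Limitations

The theorem assumes a correctly specified Rasch model with independent latent variables and no covariates. It does not cover degrees above $B^{1/10}$, or sequences approaching the thresholds in (c) from above. It is an asymptotic worst-case statement, so it does not contradict good empirical results at small budgets. Algorithm 1 uses $M$ and $\kappa$. We make no claim that it is computationally efficient, and we report no experiments.

## B Theoretical results

Positive constants $c,C$ may change from line to line. They depend only on $M,\kappa,\eta$, never on $k$ or $r$. We take $B$ large and put $D=\lceil2\max(k,r)\rceil+1$. Condition 2 gives $I,J\ge B^{0.9}$.

### B.1 The sampling design

**Lemma 1.** *(i) All degrees in $\mathcal E$ are at most $D$. In case (c), we also have:*

*(ii) Each admissible tree with at most $c\log B$ edges has at least $B^{0.4}$ vertex-disjoint copies, with probability at least $1-B^{-c}$.*

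*(iii) For $m\le\log B$, the expected number of cycles of length at most $m$ is at most $CD^{m+4}\log B$.*

*Proof.* Prompts are visited in rounds, each an independent uniform permutation, so their degrees are at most $\lceil k\rceil$. Call an example *blocked* if it is already paired with the current prompt. At least $J/2$ examples are unblocked, so the chosen one has been used at most $2r$ times. This proves (i).

We next couple Algorithm 2 to a simpler design. Form a queue of tokens $(j,l)$, $1\le l\le D$, where $(j,l)$ represents the $l$th use of example $j$. Sort the queue by level $l$, with independent uniform orders within levels. The *permutation design* pairs the $s$th prompt visit with the $s$th token, for each *slot* $s\le B$.

Run Algorithm 2 from the same queue, keeping the unused tokens sorted by level and conditionally uniform within levels. If the head is unblocked, use it; given this event, it has the required law. Otherwise, draw the required token $z$ with fresh randomness. Swap it with the first unused token of its level, move it to the head, and use it. Reshuffle within levels any tokens of lower level, all of which belong to blocked examples. This restores the invariant and changes at most $D^2+2$ positions.

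When $s$ prompts remain in the current round, the head is blocked with probability at most $D/s$. There are at most $D$ rounds. Hence the two designs differ in at most $CD^4\log B$ slots in expectation.

For (ii), first consider the permutation design, where by symmetry we may assume $k\ge r$. To *open* a vertex, reveal its positions in the permutations that meet the first $B$ slots, and its partners in those slots. An opening is *good* if the new partners are distinct and previously unseen, and the vertex has degree at least $b+1$ (for a prompt) or 2 (for an example). Attempt to embed $T$ by starting at an unseen prompt and opening vertices along $T$, stopping at the first bad opening.

In $\lceil\sqrt B\rceil$ attempts we reveal at most $CB^{0.6}\log B$ entries. Each opening therefore meets a previously seen vertex with conditional probability $O(B^{-0.2}\log B)$. The degree requirement is automatic unless it needs a position in the last, partial round. In that case its conditional probability is at least $\eta-o(1)$.

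Thus each attempt succeeds with conditional probability at least $(\eta/2)^{|T|+1}\ge B^{-0.02}$. By binomial domination, there are $B^{0.47}$ disjoint copies except with probability $O(B^{-c})$. By Markov's inequality, the coupling changes at most $B^{0.45}$ slots except with probability $O(B^{-c})$. Each changed slot destroys at most one copy, which proves (ii).

For (iii), a cycle of length $2l$ consists of $2l$ distinct slots, with $l$ disjoint pairs sharing a prompt and $l$ disjoint pairs sharing an example. The expected number in the permutation design is at most $B^{2l}(2/I)^l(2/J)^l\le D^{2l}$. Each changed edge lies on at most $D^m$ cycles of length at most $m$. ∎

### B.2 Stability of tree moments

The substitution $(\theta,\beta)\mapsto(-\beta,-\theta)$ exchanges prompts and examples and preserves (1). We may therefore let prompts be the side with degree bound $b+1$, provided we recover both latent laws.

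Use the coordinates $x=e^\theta$ and $y=e^\beta$ in $X=[e^{-M},e^M]$, keeping the names $\mu,\nu,S$. Define

$$Kv(x)=\int\frac{x\,v(y)}{x+y}\,d\nu(y),\qquad K^*f(y)=\int\frac{x\,f(x)}{x+y}\,d\mu(x).$$

A rooted tree defines a function on $X$: the conditional expectation of its edge product given the root. For a formal linear combination $f=\sum c_TT$, put $\|f\|=\sum|c_T|8^{|T|}$. Gluing roots multiplies the functions, and the norm is submultiplicative. Attaching a new root applies $K$ or $K^*$ and multiplies the norm by 8.

Call a combination *planted* if its trees are admissible and their roots have degree at most 1. If $f_1,\dots,f_j$ are planted at a prompt and $j\le b$, then $v=K^*(f_1\cdots f_j)$ and $Kv$ are planted.

A finite set of rooted trees has *cost $A$ at order $n$* if the following holds. For every monic polynomial $p$ of degree $n$ with all roots in $X$, some combination $f$ of these trees satisfies

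$$\|f\|\le A,\qquad f=pw\ \text{ on }X,\qquad w\ge1.$$

We use the standard sublevel estimate

$$|\psi^{(n)}|\ge a\,n!\ \text{ on }X\quad\Longrightarrow\quad\operatorname{Leb}\{|\psi|\le as^n\}\le2es.\tag{3}$$

Indeed, a closed set of measure $\ell$ contains points $z_0,\dots,z_n$ with $|z_i-z_j|\ge|i-j|\ell/n$. The divided difference at these points gives $a\le as^n(2n/\ell)^n/n!$, which implies (3).

**Lemma 2.** *If a set has cost $A$ at order $n\ge1$, its image under $K$ or $K^*$, as appropriate, has cost $C^nA$ at order $n$.*

*Proof.* It suffices to treat $v\mapsto\int v(y)(x+y)^{-1}d\rho(y)$, where $d\rho=d\nu$ or $d\rho=y\,d\mu$. In either case $\rho$ dominates $c$ times Lebesgue measure on an interval of length $c$.

Fix $p$. In the identity

$$\frac1{x+y}=\frac{p(x)}{p(-y)(x+y)}+\frac1{p(-y)}\,\frac{p(-y)-p(x)}{x+y},$$

the last fraction is a polynomial in $y$ of degree below $n$. We therefore seek $v$ with

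$$\int\frac{v(y)y^l}{p(-y)}\,d\rho=0\quad(0\le l<n),\qquad w_v(x):=\int\frac{v(y)}{p(-y)(x+y)}\,d\rho\ge1\quad(x\in X).$$

Suppose no $v$ with $\|v\|\le R$ works. Map this ball to $\mathbb R^n\times C(X)$ by the $n$ integrals and $w_v$. The image is compact, convex and disjoint from the closed convex set $\{0\}\times\{w\ge1\}$, so the two sets can be strictly separated.

The separating functional is bounded below on $\{w\ge1\}$, so its measure component is nonnegative. This component is nonzero because the first set contains the origin. After normalization, we obtain a probability measure $\lambda$ and a polynomial $a$ of degree below $n$ such that

$$\sup_{\|v\|\le R}\int\frac{v\psi}{p(-y)}\,d\rho<1,\qquad\psi(y)=a(y)+\int\frac{d\lambda(x)}{x+y}.$$

Now $|\psi^{(n)}|\ge n!(2e^M)^{-n-1}$, so $\psi$ has at most $n$ zeros in $X$. Choose a monic $q$ of degree $n$ with a simple root at each interior sign change of $\psi$, and its other roots at the left endpoint of $X$. Then $q\psi$ has constant sign. So does $p(-y)$, and $|p(-y)|\le C^n$.

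Take the combination associated with $q$ and multiply it by $\pm R/A$. This shows that the supremum is at least $(R/A)C^{-n}\int|q\psi|\,d\rho$. Applying (3) to $q$ and $\psi$ gives $\int|q\psi|\,d\rho\ge c^n$. Hence $R<C^nA$. ∎

Call a function on an interval or square *tame* if it extends analytically, with modulus at most $C$, to the complex $c$-neighborhood of that set.

**Lemma 3.** *Let $\lambda$ be a signed measure on $X$ of total variation at most 2, and put $\Phi(y)=\int x(x+y)^{-1}d\lambda(x)$. If $|\Phi|\le\epsilon\le1$ on a subset of $X$ of measure at least $c$, then $|\int\varphi\,d\lambda|\le C\epsilon^c$ for every tame $\varphi$.*

*Proof.* Take a contour around $X$ that stays in the domain of $\varphi$ and does not enclose zero. Let $\Omega$ be the complement in the Riemann sphere of a small closed neighborhood of $-X$, chosen so that $\Omega$ contains $X$ and the reflected contour. Then $|\Phi|\le C$ on $\Omega$.

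Let $E=\{y\in X:|\Phi(y)|\le\epsilon\}$. The Green potential in $\Omega$ of Lebesgue measure on $E$ is at most $C$ everywhere and at least $c$ on the reflected contour. The harmonic measure of $E$ is therefore at least $c$ there. The maximum principle for $\log|\Phi|$ gives $|\Phi|\le C\epsilon^c$ on that contour. Cauchy's formula finishes the proof:

$$\int\varphi\,d\lambda=-\frac1{2\pi\mathrm i}\oint\varphi(z)\Phi(-z)\frac{dz}z.\qquad∎$$

Put $L_n=n(1+\log n/\log b)$.

**Lemma 4.** *For every real tame $\varphi$ on $X$ and $n\ge2$, some combination $f$ planted at a prompt satisfies $\|f\|\le e^{CL_n}$ and $\sup_X|f-\varphi|\le Ce^{-cn}$.*

*Proof.* The single vertex and the single edge give the functions $1$ and $S$. They have cost $C$ at order 1, since the derivative of $S$ is bounded below on $X$.

Suppose a set planted at a prompt has cost $A$ at order $m$. Products of $j\le b$ members have cost $A^j$ at order $jm$. By Lemma 2, their images under $K^*$ and $KK^*$ have cost $C^{jm}A^j$ at that order. Each such round increases the ratio $(\log\text{cost})/\text{order}$ by at most a constant. After at most $1+\log n/\log b$ rounds, we obtain a set planted at an example with cost $A\le e^{CL_n}$ at some order $m\in[n,2n]$.

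Let $v$ range over its span. By Hahn–Banach, the uniform distance from $\varphi$ to $\{Kv:\|v\|\le R\}$ is

$$\sup_{\|\lambda\|_{\rm TV}\le1}\Big(\int\varphi\,d\lambda-\sup_{\|v\|\le R}\int v\Phi\,d\nu\Big),$$

with $\Phi$ as in Lemma 3. Fix $\lambda$ for which the bracket is positive. The inner supremum is then at most $C$.

We have $|\Phi|\le1$ on the right half-plane. If $\Phi$ has $m$ distinct zeros $y_l$ in $X$, the Blaschke bound gives

$$|\Phi(y)|\le\prod_l\frac{|y-y_l|}{y+y_l}\le(\tanh M)^m\qquad(y\in X).$$

Otherwise, choose $q$ following the sign changes of $\Phi$, as in Lemma 2. Then $\int|q\Phi|\,d\nu\le CA/R$. By (3) and Markov's inequality, $|\Phi|\le C^mA/R$ on a set of measure $c$. This is at most $e^{-m}$ for a suitable $R\le e^{CL_n}$.

In both cases Lemma 3 gives $\int\varphi\,d\lambda\le Ce^{-cn}$. ∎

**Proposition 5.** *Let $n\ge2$. If two models in $\mathcal M$ satisfy $\delta(t_{\mu,\nu},t_{\tilde\mu,\tilde\nu})\le e^{-CL_n}$, then, after a common translation of $\tilde\mu$ and $\tilde\nu$ on the logit scale,*

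$$W_1(\mu,\tilde\mu)+W_1(\nu,\tilde\nu)\le C/n.$$

*Consequently $W_1(\Pi,\tilde\Pi)\le C/n$.*

*Proof.* Write $\approx$ for equality up to $Ce^{-cn}$. We use two classical approximation facts. On a fixed interval, a bounded 1-Lipschitz function is within $C/m$ of a polynomial of degree $m$ (Jackson). A tame function of one or two variables is within $Ce^{-cm}$ of such a polynomial (Bernstein). In both cases the absolute coefficients sum to at most $C^m$. Taking $m$ to be a small multiple of $n$ gives:

(∗) If two bounded measures have $\approx$ equal moments through order $n$, their integrals of tame functions are $\approx$ equal. For probability laws on an interval, their $W_1$ distance is at most $C/n$.

*Step 1: moments of performance.* The powers $S^p$ are bounded by 1 on the right half-plane, so they are tame uniformly in $p$. A tilde on a formal combination means that it is evaluated in the second model. Lemma 4 gives planted combinations $f_p,g_p$ of norm at most $e^{CL_n}$ such that

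$$|f_p-S^p|\le\epsilon,\qquad|\tilde g_p-\tilde S^p|\le\epsilon,\qquad\epsilon=Ce^{-cn},\qquad f_0=g_0=1.$$

For any two of them, $f$ and $g$, the integrals

$$\int fg\,d\mu,\qquad\int Sfg\,d\mu,\qquad\int K^*f\,K^*g\,d\nu\tag{4}$$

are combinations of admissible tree moments. With a large enough constant in the hypothesis, they differ between the models by at most $\epsilon$. In particular, all these functions have bounded $L^2$ norms in both models.

Set $a(p,q)=\int f_pg_q\,d\mu$. Then

$$a(p+1,q)=\int Sf_pg_q\,d\mu+O(\epsilon)=\int\tilde S\tilde f_p\tilde g_q\,d\tilde\mu+O(\epsilon)=a(p,q+1)+O(\epsilon).$$

Iterating gives $\int S^p\,d\mu\approx\int\tilde S^p\,d\tilde\mu$ for $p\le2n$. By (∗), $W_1(\Pi,\tilde\Pi)\le C/n$.

For $p\le n$, each of $\int f_p^2\,d\mu$, $a(p,p)$ and $\int g_p^2\,d\mu$ is $\approx\int S^{2p}\,d\mu$. Hence $\|g_p-S^p\|_{L^2(\mu)}\approx0$. The last integral in (4) now yields

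$$\int K^*(S^p)K^*(S^q)\,d\nu\approx\int\tilde K^*(\tilde S^p)\tilde K^*(\tilde S^q)\,d\tilde\nu\qquad(p,q\le n).\tag{5}$$

*Step 2: the latent scale.* Return to logit coordinates. Both performance laws live in $E=[\sigma(-2M),\sigma(2M)]\subset S([-3M,3M])$. The function $S$ is bounded and analytic in a fixed strip, with derivative at least $c$ on $[-3M,3M]$. Its inverse $\vartheta$ is therefore tame on $E$, and

$$N(s,t)=\int\sigma(\vartheta(s)-\beta)\,\sigma(\vartheta(t)-\beta)\,d\nu(\beta)$$

is tame on $E^2$. The same holds in the second model.

The left side of (5) equals $\int s^pt^qN\,d\Pi^{\otimes2}$. Apply (∗) twice with $\Psi=N-\tilde N$:

$$\int\Psi N\,d\Pi^{\otimes2}\approx\int\Psi\tilde N\,d\tilde\Pi^{\otimes2}\approx\int\Psi\tilde N\,d\Pi^{\otimes2}.$$

Thus $\int(N-\tilde N)^2d\Pi^{\otimes2}\approx0$. The odds identity of Rasch (1960) gives

$$\vartheta(s)-\vartheta(t)=\log\frac{s-N(s,t)}{t-N(s,t)},$$

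where numerator and denominator are at least $\sigma(-4M)^2$. It follows that $\operatorname{Var}_\Pi(\vartheta-\tilde\vartheta)\approx0$.

Translate the second model by $\int(\vartheta-\tilde\vartheta)\,d\Pi$, which has modulus at most $6M$. Now $\|\vartheta-\tilde\vartheta\|_{L^2(\Pi)}\approx0$. Since $\mu$ and $\tilde\mu$ are the images of $\Pi$ and $\tilde\Pi$ under these Lipschitz maps, $W_1(\mu,\tilde\mu)\le C/n$.

*Step 3: the other law.* We have $|\tilde S(\vartheta(s))-s|\le|\vartheta(s)-\tilde\vartheta(s)|/4$, so $\|\tilde S-S\|_{L^2(\mu)}\approx0$. In exponential coordinates,

$$\tilde S(x)-S(x)=\int\frac y{x+y}\,d(\nu-\tilde\nu)(y).$$

By Condition 1, this function is $\approx0$ on a set of measure $c$. Apply Lemma 3, with $7M$ in place of $M$, to the uniformly tame functions $(y/2e^{7M})^p$. Then (∗) gives $W_1(\nu,\tilde\nu)\le C/n$, also on the logit scale.

Finally, $W_1(\Pi,\tilde\Pi)\le\frac14[W_1(\mu,\tilde\mu)+W_1(\nu,\tilde\nu)]$. This gives the last claim whichever side has the larger degree. ∎

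### B.3 Indistinguishable models

We perturb a density $g$ on the circle $[-\pi,\pi]$ to $g(1\pm h)$, where $h(u)=\frac12\cos nu$.

**Lemma 6.** *Let $g$ be an even density with $\int gh=0$ and $|g'|,|g''|\le C\sqrt n$. Let $s$ be a smooth even function with values in $[0,1]$, monotone on $[0,\pi]$. Suppose $g\ge c$ and $|s'|\ge c$ on a common interval of length $c$. For large $n$, the laws of $s(u)$ under $g(1\pm h)$ are at least $c/n$ apart in $W_1$. If $g$ is constant, this holds for every $n\ge1$.*

*Proof.* The distance is

$$\int_0^\pi\Big|2\int_0^ug(v)\cos nv\,dv\Big|\,|s'(u)|\,du.$$

Two integrations by parts show that the inner integral is $g(u)\sin(nu)/n+O(n^{-3/2})$. There is no remainder when $g$ is constant. ∎

**Lemma 7.** *If $k\ge1$, there are two models in $\mathcal M$ with the same $\nu$ whose performance laws are at least $c/\sqrt{(k+\log B)\log B}$ apart and whose data laws have total variation distance $o(1)$. This remains true if all $\beta_j$ are revealed.*

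*Proof.* Let $\nu$ be uniform on $[-M,M]$. Let $\theta=M\cos u$, where $u$ has density $(1\pm h)/2\pi$. Given the design and the difficulties, the prompts are independent. For $|\operatorname{Im}z|\le1$,

$$|\sigma(z)|+|1-\sigma(z)|\le1/\cos(\operatorname{Im}z/2)\le e^{(\operatorname{Im}z)^2}.$$

For each response pattern of one prompt, shift the integral of its probability against $e^{\mathrm inu}$ to height $w\le c$. Summing over patterns bounds the total variation distance for that prompt by $\exp(Ckw^2-nw)$.

Take $w=c\sqrt{\log B/(k+\log B)}$ and $n=\lceil C\sqrt{(k+\log B)\log B}\rceil$, so that this bound is at most $B^{-2}$. Sum over the $I\le B$ prompts and apply Lemma 6. ∎

To obtain the extra factor in (c), we shift variables by a growing amount, which requires shifting their neighbors as well. The next lemma supplies a coordinate in which this is possible despite the endpoints of $[-M,M]$. Its constants depend only on $M$.

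**Lemma 8.** *There are $\omega>0$ and a smooth, even, $2\pi$-periodic map $\Theta$ onto $[-M,M]$, with $\Theta'<0$ on $(0,\pi)$, such that*

$$2\sigma(\Theta(u)-\Theta(v))-1=R_0(u)+R_1(u)\,[Z(u-v)+Z(u+v)].\tag{6}$$

*The functions $R_0,R_1,Z$ are meromorphic and $2\pi$-periodic, and $Z$ is analytic for $|\operatorname{Im}z|<\omega$.*

*There is also an even, $\pi$-periodic entire function $\phi$ with $\phi(\mathbb R)=[0,1]$ such that $\phi$, $\phi R_0$ and $\phi R_1$ are entire and bounded by $Ce^{C(\operatorname{Im}u)^2}$.*

*Proof.* We use standard facts about elliptic functions (Whittaker and Watson, 1927). Put $\tau=\tanh(M/2)$, and let $\mathsf K,\mathsf K'$ be the complete elliptic integrals for modulus $\tau^2$. Define

$$\xi(u)=\tau\operatorname{cd}(2\mathsf Ku/\pi),\qquad\omega=\pi\mathsf K'/2\mathsf K,\qquad\Theta=2\operatorname{artanh}\xi.$$

The function $\xi$ is even and elliptic of order two, with periods $2\pi$ and $2\mathrm i\omega$. It decreases from $\tau$ to $-\tau$ on $[0,\pi]$ and satisfies $\xi(u+\mathrm i\omega)=1/\xi(u)$. The zeros of $\xi'$ are simple and form the lattice $\mathbb L=\pi\mathbb Z+\mathrm i\omega\mathbb Z$.

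The left side of (6) is

$$\Gamma(u,v)=\frac{\xi(u)-\xi(v)}{1-\xi(u)\xi(v)}.$$

For generic $u$, its poles in $v$ are $u+\mathrm i\omega$ and $-u+\mathrm i\omega$, modulo periods. Their residues are $-R_1(u)$ and $R_1(u)$, where $R_1=(1-\xi^2)/\xi'$.

Let $\zeta$ be the Weierstrass zeta function of the period lattice, and put $Z(z)=\zeta(z-\mathrm i\omega)-\zeta(\pi)z/\pi$. Then $Z$ is $2\pi$-periodic. The function $R_1(u)[Z(u-v)+Z(u+v)]$ is elliptic in $v$ and has the same poles and residues as $\Gamma$. Liouville's theorem gives (6), with $R_0(u)=\Gamma(u,0)-2R_1(u)Z(u)$.

The poles of $R_0$ and $R_1$ lie in $\mathbb L$ and have order at most two. Away from small discs around them, both functions grow at most linearly. Let $\phi$ be the square of Jacobi's first theta function with nome $e^{-\omega}$, normalized to have maximum 1 on $\mathbb R$. It has double zeros on $\mathbb L$ and the stated growth. The maximum principle extends the bounds on $\phi R_0$ and $\phi R_1$ into the discs. ∎

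For the rest of this subsection, assume case (c) and $D\le(\log B)^{1/9}$. Let $n$ be the least odd integer above $C_1\log B\log D/\log\log B$, where $C_1$ is a large constant, and put

$$d=\Big\lfloor\frac{\log n}{4\log D}\Big\rfloor.$$

For large $B$ we have

$$D\le n^{1/8},\qquad D^d\le n^{1/4},\qquad d\ge2,\qquad nd\ge(C_1/9)\log B.\tag{7}$$

Give each vertex $v$ a coordinate $u_v$ and the latent value $\Theta(u_v)$. Example coordinates are uniform. Prompt coordinates have density $g$ under $P_0$ and $g(1\pm h)$ under $P_\pm$, where

$$g\ \propto\ \big(1-(1-\phi)^D\big)^D.$$

Since $g$ is $\pi$-periodic and $n$ is odd, $\int gh=0$. The displayed expression lies in $[0,1]$ and is at least $1/2$ wherever $\phi\ge1/2$. Hence the models $P_\pm$ belong to $\mathcal M$ for all $\kappa\le\kappa_0(M)$, uniformly in $D$ and $n$.

Moreover, $g$ is a polynomial in $\phi$ divisible by $\phi^D$. Its product with at most $D$ factors from $\{1\pm R_0,\pm R_1\}$ is therefore entire and bounded by

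$$\exp\{CD^2(1+(\operatorname{Im}u)^2)\}.\tag{8}$$

Fix the design and the scores $Y_{\mathcal E}$. Link two prompts if their graph distance is at most $2d+1$. A *cluster* is a nonempty set $A$ of prompts connected by such links. Let $U(A)$ be the set of vertices within distance $d$ of $A$, and define

$$z_A=\mathbb E_0\Big[\prod_{i\in A}h(u_i)\ \Big|\ Y_{\mathcal E},\ (u_v)_{v\notin U(A)}\Big].$$

**Lemma 9.** *With $\alpha=\omega/5$, every cluster satisfies $|z_A|\le e^{-\alpha n|A|}$. If $|A|$ is odd and $U(A)$ induces a tree, then $|z_A|\le e^{-\alpha n(|A|+d)}$.*

*Proof.* Write $U=U(A)$, so $|U|\le|A|D^{d+1}$. The quantity $z_A$ is a ratio of integrals over $(u_v)_{v\in U}$. Its denominator is at least $\sigma(-2M)^{D|U|}$.

In the numerator, use (6) to expand the likelihood of each edge inside $U$ into three terms:

$$\tfrac12(1\pm R_0(u_i)),\qquad\pm\tfrac12R_1(u_i)Z(u_i-u_j),\qquad\pm\tfrac12R_1(u_i)Z(u_i+u_j).$$

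Expand each $h(u_i)$ into the terms $\frac14e^{\mathrm inm_iu_i}$ with $m_i=\pm1$, and put $m_v=0$ outside $A$. This gives at most $2^{|A|}3^{D|U|}$ terms. In each term, group the $R$ factors with the density of their prompt. The resulting vertex factors are entire and obey (8).

For the first bound, shift $u_v$ to $u_v+\mathrm iy_v$ with $y_v=\omega m_v/4$. The oscillating factors then have total modulus at most $e^{-\omega n|A|/4}$.

For the second bound, use the tree structure to choose signs $s_v$ such that $s_i=s_j$ on edges carrying $Z(u_i-u_j)$, and $s_i=-s_j$ on edges carrying $Z(u_i+u_j)$. The integer $\sum_{i\in A}s_im_i$ is odd. After reversing all signs if necessary, it is at least 1. Now shift by

$$y_v=\frac\omega4\Big(m_v+s_v\big(d-\operatorname{dist}(v,A)\big)\Big).$$

The oscillating factors have total modulus at most $e^{-n\sum m_iy_i}\le e^{-\omega n(|A|+d)/4}$.

In both cases, every argument of $Z$ has imaginary part at most $\omega/2$ in modulus throughout the simultaneous shift $u+\mathrm ity$, $0\le t\le1$. Edges leaving $U$ meet only unshifted vertices, and their factors are at most 1. Periodicity and Cauchy's theorem therefore justify the shifts.

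The vertex factors, the $Z$ factors, the number of terms and the denominator together contribute at most $\exp(CD^2d^2|U|)$. By (7), this is at most $\exp(C|A|n^{5/8}\log^2n)$. It is absorbed by replacing $\omega/4$ with $\alpha$. ∎

**Proposition 10.** *The data laws under $P_+$ and $P_-$ have total variation distance $o(1)$, while $W_1(\Pi_+,\Pi_-)\ge c/n$.*

*Proof.* The two models share $S$, and $|g'|,|g''|\le CD^4\le C\sqrt n$. Lemma 6 with $s=S\circ\Theta$ gives the separation.

*Step 1: the likelihood ratio.* Call distinct clusters *compatible* if their distance exceeds $2d+1$. Every set of prompts splits uniquely into compatible clusters. Their neighborhoods $U(A)$ are disjoint and have no edges between them. Given the scores and all coordinates outside these neighborhoods, the neighborhoods are independent. Expanding the product therefore gives

$$\frac{P_\pm(Y_{\mathcal E})}{P_0(Y_{\mathcal E})}=\mathbb E_0\Big[\prod_i(1\pm h(u_i))\,\Big|\,Y_{\mathcal E}\Big]=\mathbb E_0[\Xi_\pm\mid Y_{\mathcal E}],\tag{9}$$

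where

$$\Xi_\pm=\sum_{\mathcal F}\ \prod_{A\in\mathcal F}(\pm1)^{|A|}z_A$$

and $\mathcal F$ ranges over compatible families, including the empty one. We compare $\Xi_+$ and $\Xi_-$ at each value of the coordinates.

*Step 2: positivity and comparison.* Put $\Delta=D^{2d+2}\le n^{3/4}$. The set $\bar A$ of prompts within distance $2d+1$ of $A$ has size at most $\Delta|A|$. At most $\Delta^{2\ell}$ clusters of size $\ell$ contain a given prompt, as one sees by traversing a spanning tree. For large $n$,

$$\Delta^{2\ell}2^{\Delta\ell}\le e^{\alpha n\ell/2}.\tag{10}$$

Take any real weights with $|w_A|\le e^{-\alpha n|A|}$. For a set $W$ of prompts, let $\Xi(W)$ be the corresponding sum over compatible families contained in $W$. For $i\in W$,

$$\Xi(W)=\Xi(W\setminus\{i\})+\sum_{i\in A\subseteq W}w_A\,\Xi(W\setminus\bar A).$$

Induction on $|W|$ shows that $\Xi(W)/\Xi(W\setminus\{i\})\in[1/2,3/2]$. Indeed, by the induction hypothesis, this ratio differs from 1 by at most $\sum_{A\ni i}|w_A|2^{\Delta|A|}$, which is at most $1/2$ by (10).

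In particular, all these sums are positive. When $W$ is the set of all prompts,

$$0<\frac{\partial\log\Xi(W)}{\partial w_A}=\frac{\Xi(W\setminus\bar A)}{\Xi(W)}\le2^{\Delta|A|}.$$

Interpolating linearly between the weights of $\Xi_+$ and $\Xi_-$ gives

$$|\log\Xi_+-\log\Xi_-|\le2\sum_{|A|\text{ odd}}2^{\Delta|A|}|z_A|.\tag{11}$$

*Step 3: summing over clusters.* By Lemma 9 and (10), clusters with $|A|\ge d$ and clusters whose neighborhood is a tree contribute at most $CIe^{-\alpha nd/2}$ to (11). This is $o(1)$ by (7), for large $C_1$.

Every remaining cluster has a connected neighborhood of radius at most $2d^2$ that is not a tree. This neighborhood contains a cycle of length at most $4d^2+1$. Let $V$ count the prompts within distance $d$ of such a cycle. The remaining clusters contribute at most $CVe^{-\alpha n/2}$, and Lemma 1(iii) gives

$$\mathbb EV\le e^{C\log^2n}\log B.$$

Since $n\ge c\log B/\log\log B$, their expected contribution is also $o(1)$.

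Thus (11) is bounded by a quantity $\epsilon(\mathcal E)$ that depends only on the design and has mean $o(1)$. By positivity and (9), $|\log(P_+(Y_{\mathcal E})/P_-(Y_{\mathcal E}))|\le\epsilon(\mathcal E)$ for every outcome. The total variation distance therefore tends to zero. ∎

### B.4 Proof of Theorem 1

By (2), replacing $F$ with $\Pi$ changes the risk by $O(B^{-0.45})$. All claimed rates are at least $cB^{-0.1}$, so we work with $\Pi$.

**Proof of Theorem 1 (Part 1: upper bounds).** The bound in (a) is trivial.

For count matching, put $l=\lfloor k\rfloor$. We use Proposition 4.2 of Vinayak et al. (2019): for $1\le m<l$, every 1-Lipschitz function on $[0,1]$ vanishing at $1/2$ is within $C/m$ of a polynomial

$$\sum_{s=0}^la_s\binom lsx^s(1-x)^{l-s},\qquad\max_s|a_s|\le\sqrt m\,(l+1)e^{m^2/l}.$$

Given the design, each count is a binomial mixture with mixing law $\Pi$, and is independent of all but at most $D^2$ others. The empirical law of the counts therefore has expected $\ell_1$ error at most $CD\sqrt{l/I}$. Kantorovich duality gives

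$$\mathbb EW_1(\hat\Pi,\Pi)\le C/m+CD^3I^{-1/2}e^{m^2/l}.$$

Take $m=\lfloor\min(l,\sqrt{l\log B})/10\rfloor$. If $m=0$, then $k$ is bounded and the trivial bound suffices. Otherwise the second term is $O(B^{-0.14})$. This proves the upper bound in (b), and in (c) when $k\ge\log B$.

For (c) with $k<\log B$, use Algorithm 1. Given the design, vertex-disjoint copies of $T$ give independent Bernoulli variables with mean $t_{\mu,\nu}(T)$. Lemma 1(ii) controls trees with at most $c\log B$ edges, and larger trees have total weight $O(B^{-c})$. Hence $\mathbb E\delta(\hat t,t_{\mu,\nu})\le CB^{-c}$.

The moments of the fitted model are within $2\delta(\hat t,t_{\mu,\nu})$ of the true moments. By Markov's inequality, this is at most $B^{-c}$ except with probability $O(B^{-c})$. Apply Proposition 5 with

$$n=\Big\lfloor\frac{c\log B}{1+\log\log B/\log b}\Big\rfloor.$$

Since $\log b\asymp\log(kr)$, this gives the claimed bound. ∎

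**Proof of Theorem 1 (Part 2: lower bounds).** By Le Cam's inequality, two models give a risk of at least $\frac12W_1(\Pi,\tilde\Pi)(1-\mathrm{TV})$, where TV is the distance between their data laws. All models used here satisfy Condition 1 for a sufficiently small $\kappa_0(M)$.

*Case (c).* If $D>(\log B)^{1/9}$, then $\log\log B/\log(kr)$ is bounded and Lemma 7 suffices. Otherwise $k\le\log B$, and Proposition 10 gives

$$\mathcal R\ge\frac{c\log\log B}{\log B\,\log D}.$$

This is the claimed order because $\log D\asymp\log(kr)$.

*Case (b).* Lemma 7 handles $k\ge\log B$, so it remains to prove the bound $c/k$. No example is reused, and the data law depends only on the first $\lceil k\rceil$ moments of $\Pi$. Take $\nu$ uniform. Choose $\mu_\pm$ so that $S(\theta)$ is the affine image of $\cos u$ onto $S([-M,M])$, where $u$ has density $(1\pm h)/2\pi$ and $n=\lceil k\rceil+1$. Moments of order below $n$ agree, and Lemma 6 gives separation $c/k$.

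*Case (a) with $k\le1$.* No prompt is reused, so the data law depends only on the law of $\bar S(\beta)=\int\sigma(\theta-\beta)\,d\mu(\theta)$. Let $\mu$ be uniform on $[-\epsilon,\epsilon]$, with $\epsilon<M/4$. Let $\tilde\mu$ and $\nu$ be uniform on $[-M/4,M/4]$.

Define $\tilde\nu$ as the image of $\nu$ under the increasing map $\beta\mapsto\tilde\beta$ determined by $\int\sigma(\theta-\tilde\beta)\,d\tilde\mu=\bar S(\beta)$. This map is smooth and moves points by at most $M/2$, so both models lie in $\mathcal M$. Their data laws coincide. The support of $\Pi$ has length at most $\epsilon/2$, while that of $\tilde\Pi$ has length bounded below in terms of $M$. A small fixed $\epsilon$ gives a constant separation.

*Case (a) with $\max(k,r)\le2$.* Prompts have degree at most 2. An example can be chosen a third time only after at least $2J-1$ evaluations. Thus the first $B-1$ edges form a graph of maximum degree 2.

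Compare the model $(\mu,\mu)$ with its reflection about zero. Expand the likelihood of the first $B-1$ scores using

$$\Pr(Y_{ij}\mid\theta,\beta)=\tfrac12\Big[1+(2Y_{ij}-1)\tanh\frac{\theta_i-\beta_j}2\Big].$$

Reflection changes the sign only of terms with an odd number of edges. Each such term has a component that is a path of odd length. Reversing that path exchanges prompts and examples. Their laws are equal and $\tanh$ is odd, so the path's expectation equals its own negative and vanishes. The first $B-1$ scores therefore have the same law in both models.

Each value of the last score has conditional probability at least $\sigma(-2M)$ in both models, so $1-\mathrm{TV}\ge2\sigma(-2M)$.

Reflection sends performance $S$ to $1-S$. If $\mu$ puts masses $1/3$ and $2/3$ at $-M/2$ and $M/2$, these two performance laws differ. By continuity, they still differ after a small uniform component is mixed into $\mu$, which places both models in $\mathcal M$. ∎
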